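# How Large Must an Offset-free Tube Be? Exact Factors for Linear and Nonlinear Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tube-based Model Predictive Control (MPC) confines a disturbed plant to a set around a nominal trajectory. This set must be enlarged if, besides bounded noise, an unknown output of a known signal generator acts on the plant. In this work, we determine by how much, for linear plants with measured state and error and box-bounded noise. We find the smallest factor that works for all such plants after a guaranteed settling time, over any fixed horizon, and up to an arbitrarily small tolerance. If the generator has roots on the unit circle and none outside, the factor is exactly $1+J$ for arbitrary offset-free controllers and exactly $1+\lambda$ for linear ones. Here, $J$ and $\lambda$ are the Jung constant and the projection constant of the space of bounded generator signals. The first factor is always below three, even for ramps, while the second can grow like the square root of the number of frequencies. For constants and sinusoids, we also give an MPC that satisfies convex constraints at all times if it is initially feasible. It is offset-free whenever the target trajectory has room for slightly more than twice the standard tube. No controller can lower this factor of two for all plants.

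## I. Introduction

Tube-based MPC handles bounded disturbances by planning a nominal trajectory and tightening the constraints by a robust positively invariant (RPI) set [1], [2]. The size of this set decides how close to its limits the plant may operate. Persistent disturbances, such as constants or sinusoids, are usually treated differently. Following the internal model principle [3], offset-free MPC removes their effect with a disturbance observer [4] or with a prediction model in velocity form [5]. Internal Model MPC (IMMPC) generalizes the velocity form to other linear signal generators [6].

Brändle and Allgöwer recently combined both ideas [7]. Their disturbance is a sum $v+w$, where $v$ comes from a known generator and $w$ lies in a known set $\mathbb W$. Since measurements cannot separate the two parts, they compute the RPI-set for an enlarged set $\mathbb V_1\oplus\mathbb W$, where $\mathbb V_1$ covers the error in the nominal $v$. For constants, this doubles $\mathbb W$. For a slow sinusoid of frequency $\omega$, it multiplies $\mathbb W$ by about $2/\omega$ or more, and for ramps no bounded $\mathbb V_1$ exists. This raises the question of how much of the enlargement is unavoidable.

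Related limits are known in other settings. The $H_2$ and $H_\infty$ cost of a regulation constraint is studied in [8], and nonlinear controllers can outperform linear ones in peak-to-peak control [9]. Chebyshev centers are the optimal estimates under bounded noise [10]. Filmus, Moran, and Nesterova [11] show that Jung's constant is the limiting error when a Euclidean vector is reconstructed from noisy linear queries. We use their diameter bound and their midpoint adversary. Minimal projections onto trigonometric polynomials are classical [12], [13]. To our knowledge, neither constant has been identified as a limit of feedback control, and no lower bound on the enlargement in [7] is known.

In this work, we determine the optimal enlargement, in the worst case over plants, for arbitrary and for linear controllers. Provided the generator has no roots outside the unit circle, the answer depends only on its distinct roots on the circle. Doubling the tube suffices exactly if these are the roots of $z^r=1$ or $z^r=-1$, as in integral and repetitive control. Tripling always suffices, but not for linear controllers. We then add hard constraints for generators with simple roots on the circle, and design an MPC whose steady-state tightening is optimal and independent of the generator.

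*Notation.* We write $|\cdot|$ for the maximum norm, $\mathbb B$ for its unit ball, and $\operatorname{dist}$ for the induced distance. The Euclidean norm is $|\cdot|_2$. For a sequence $h$, let $|h|_{[a,b]}=\max_{a\le t\le b}|h(t)|$. The unit delay is $z^{-1}$, and $\oplus$ is the Minkowski sum.

## II. Setup

As in [7], the plant is

$$x(t+1)=Ax(t)+Bu(t)+d_x(t),\qquad e(t)=Cx(t)+d_e(t),\tag{1}$$

with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and $d(t)=(d_x(t),d_e(t))\in\mathbb R^q$. The generator is a real polynomial $p(z)=\sum_{i=0}^{n_p}p_iz^{-i}$ with $p_0=1$ and $p_{n_p}\ne0$. Let $\mathcal V$ be the space of sequences $h:\mathbb Z\to\mathbb R$ with $p(z)h=0$. Each of them is determined by any $n_p$ consecutive values. A disturbance is *admissible* if

$$d=v+w,\qquad v\in\mathcal V^q,\qquad w(t)\in\mathbb W=\mathbb W_x\times\mathbb W_e=\prod_{i=1}^q[-\bar w_i,\bar w_i],$$

where all $\bar w_i>0$.

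We only consider well-posed plants. This means that for each $v\in\mathcal V^q$, exactly one pair $(x_v,u_v)\in\mathcal V^n\times\mathcal V^m$ solves (1) with $d=v$ and $e=0$. We write $y=(x,u,e)$ and $y_v=(x_v,u_v,0)$. By uniqueness, the map $v\mapsto y_v$ is linear and commutes with time shifts.

Let $K$ be a gain for which $A_K=A+BK$ is Schur stable. The standard tube [1] is given by the compact sets

$$\mathbb S=\bigoplus_{k\ge0}A_K^k\mathbb W_x,\qquad \mathbb Y=\{(\tilde x,K\tilde x,C\tilde x+w_e)\mid \tilde x\in\mathbb S,\ w_e\in\mathbb W_e\}.\tag{2}$$

If $v$ were known, the input $u=u_v+K(x-x_v)$ would steer $y-y_v$ to $\mathbb Y$. This is our benchmark.

A *controller* is any sequence of maps from $x(0),e(0),\dots,x(t),e(t)$ to $u(t)$. It is *linear* if all these maps are linear, so time variation and unbounded memory are allowed. At time $t$, a controller can compute $d(0),\dots,d(t-1)$ from (1).

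**Definition 1.** A controller is *offset-free* if $e(t)\to0$ for every $x(0)$ and every admissible $d$ that satisfies $d(t)-v'(t)\to0$ for some $v'\in\mathcal V^q$.

It has a *$(\kappa,N,\epsilon)$-tube* if for every $R$ there is a time $T$ with the following property. Whenever $d=v+w$ is admissible, $|x(0)|\le R$, $|v|_{[0,n_p-1]}\le R$, and $t\ge T$, some $\hat v\in\mathcal V^q$ satisfies

$$\operatorname{dist}\big(y(t+k)-y_{\hat v}(t+k),\ \kappa\mathbb Y\big)\le\epsilon,\qquad k=0,\dots,N.\tag{3}$$

Thus, over each prediction horizon, the plant stays in the enlarged tube around one nominal trajectory.

**Definition 2.** A factor $\kappa\ge0$ is *achievable* for $p$ if, for every well-posed plant, box $\mathbb W$, stabilizing gain $K$, horizon $N$, and $\epsilon>0$, some offset-free controller has a $(\kappa,N,\epsilon)$-tube. It is *linearly achievable* if this controller can always be chosen linear.

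Lastly, we introduce two constants. Let $z_1,\dots,z_r$ be the distinct roots of $p$ on the unit circle. Let $\mathcal V_0\subseteq\mathcal V$ consist of the real sequences $\sum_j\alpha_jz_j^t$, with norm $\|h\|=\sup_t|h(t)|$.

We use three standard properties of almost periodic sequences $g(t)=G(z_1^t,\dots,z_r^t)$, where $G$ is real and continuous:

- Averages over long intervals converge to a mean $\langle g\rangle$, uniformly in the position of the interval.
- The supremum of $g$ equals its limit superior in either time direction.
- If $g\ge0$ and $\langle g\rangle=0$, then $g=0$.

The *Jung constant* $J$ is the smallest number such that every subset of $\mathcal V_0$ of diameter at most $2$ lies in a closed ball of $\mathcal V_0$ of radius $J$. For $r\ge1$, a two-point set shows $J\ge1$. The *projection constant* is

$$\lambda=\langle|\chi|\rangle,\qquad \chi(t)=\sum_{j=1}^r z_j^t.\tag{4}$$

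## III. Tube Factor

In this section, we determine the smallest achievable factors. Section III-A collects two properties of the signal space, and Section III-B constructs the estimators. Section III-C states the main result, and Section III-D evaluates it. Unless stated otherwise, $r\ge1$ and all roots of $p$ lie in the closed unit disk.

### A. Signal Space

Fix a linear projection $\Pi$ of $\mathcal V$ onto $\mathcal V_0$. Let $\Pi_t$ be the same projection with the time origin moved to $t$. The first lemma shows that a generator signal that has been small for a long time is locally close to $\mathcal V_0$.

**Lemma 1.** For all $\eta>0$ and $M\in\mathbb N$, every sufficiently large $L$ satisfies

$$\|\Pi_th\|\le(1+\eta)\,|h|_{[t-L,t-1]},\qquad |h-\Pi_th|_{[t-M,t+M]}\le\eta\,|h|_{[t-L,t-1]}\tag{5}$$

for all $h\in\mathcal V$ and $t\in\mathbb Z$.

*Proof.* By shift invariance, let $t=0$. For $L\ge n_p$, the sets $\mathcal H_L=\{h\in\mathcal V\mid |h|_{[-L,-1]}\le1\}$ are compact and decreasing.

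Take $h$ in their intersection and write $h(t)=\sum_\xi P_\xi(t)\xi^t$, with one polynomial $P_\xi$ for each root $\xi$ of $p$. The finite filter that annihilates the terms of all other roots preserves both the degree of $P_\xi$ and boundedness as $t\to-\infty$. Hence, $P_\xi=0$ if $|\xi|<1$, and $P_\xi$ is constant if $|\xi|=1$. This gives $h\in\mathcal V_0$, and almost periodicity gives $\|h\|\le1$.

The intersection therefore lies in the open set where $\|\Pi h\|<1+\eta$ and $|h-\Pi h|_{[-M,M]}<\eta$. By compactness, so does $\mathcal H_L$ for large $L$. Scaling yields (5). ∎

The second lemma is a finite-sample form of the classical result on minimal projections [12], [13]. For a linear map $Q$ from scalar sequences to $\mathcal V_0$, let $\|Q\|$ be the norm induced by the supremum norm.

**Lemma 2.** If $Q$ uses finitely many samples and $Qh=h$ for all $h\in\mathcal V_0$, then $\|Q\|\ge\lambda$. For every $\mu>\lambda$, there is such a map with $\|Q\|<\mu$ that only uses samples at negative times.

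*Proof.* Write $Qd=\sum_sd(s)\phi_s$ with $\phi_s(t)=\sum_j\alpha_{sj}z_j^t$. The complex extension of $Q$ reproduces $z_j^t$, so $\sum_s\alpha_{sj}z_j^s=1$ for every $j$. Therefore, $\sum_s\phi_s(t+s)=\chi(t)$, and

$$\lambda\le\sum_s\langle|\phi_s|\rangle\le\sup_t\sum_s|\phi_s(t)|=\|Q\|.$$

For the second claim, let $(Q_\ell d)(t)=\frac1\ell\sum_{s=-\ell}^{-1}\chi(t-s)d(s)$. As $\ell\to\infty$, we have $\|Q_\ell\|\to\lambda$. Moreover, $Q_\ell|_{\mathcal V_0}\to I$, because the averages of $(z_i/z_j)^s$ tend to zero for $i\ne j$. Take $Q=(Q_\ell|_{\mathcal V_0})^{-1}Q_\ell$ with $\ell$ large. ∎

### B. Estimator

Since $\mathbb W$ is a box, we can estimate each channel separately.

**Lemma 3.** Let $\mu>J$ and $M\in\mathbb N$. There are $L\in\mathbb N$ and a rule that assigns $a_t\in\mathcal V$ to the samples $d(t-L),\dots,d(t-1)$, such that the following holds whenever $d=v+w$ with $v\in\mathcal V$ and $|w(t)|\le1$ for all $t$:

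i) $|a_t-v|_{[t-M,t+M]}\le\mu$.

ii) If $d(t)-v'(t)\to0$ for some $v'\in\mathcal V$, then $|a_t-v'|_{[t-M,t+M]}\to0$.

For every $\mu>\lambda$, there is a linear rule with these properties.

*Proof.* Choose $\eta>0$ with $J(1+\eta)+2\eta<\mu$, and take $L\ge n_p$ from Lemma 1. The consistent set

$$\mathcal C_t=\{c\in\mathcal V\mid |d-c|_{[t-L,t-1]}\le1\}$$

contains $v$. We call $a\in\mathcal V$ *certified* if $|a-c|_{[t-M,t+M]}\le\mu$ for all $c\in\mathcal C_t$.

First, we show that a certified signal exists. By (5), the set $\Pi_t\mathcal C_t$ has diameter at most $2(1+\eta)$. Hence, it lies within distance $J(1+\eta)$ of some $b\in\mathcal V_0$. Fix $c_0\in\mathcal C_t$ and set $a=b+(I-\Pi_t)c_0$. For $c\in\mathcal C_t$,

$$a-c=(b-\Pi_tc)+(I-\Pi_t)(c_0-c).$$

By (5), this is bounded by $J(1+\eta)+2\eta<\mu$ on $[t-M,t+M]$.

Now, let $\tilde v_t\in\mathcal V$ interpolate the last $n_p$ samples of $d$, which is the type of estimate embedded in IMMPC. We set $a_t=\tilde v_t$ if it is certified, and take any certified signal otherwise. This gives i).

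If $d-v'\to0$, then $\tilde v_t-v'$ tends to zero on every window of fixed length around $t$. By (5), all $c\in\mathcal C_t$ then satisfy

$$|c-\tilde v_t|_{[t-M,t+M]}\le(1+2\eta)(1+o(1)).$$

Since $1+2\eta<\mu$, the signal $\tilde v_t$ is eventually certified. This gives ii).

For the linear rule, let $t=0$ and take $Q$ with $\|Q\|<\mu$ from Lemma 2. Fix a basis of $\ker\Pi$. The coordinates of $h-\Pi h$ are linear functionals of $h\in\mathcal V$. By Lemma 1, applied with a window of at least $n_p$ samples, their norms with respect to $|h|_{[-L,-1]}$ tend to zero as $L\to\infty$. The Hahn–Banach theorem extends them to $\mathbb R^L$ with the same norms. This yields linear maps $P_L:\mathbb R^L\to\ker\Pi$ with $P_Lh=h-\Pi h$ on $\mathcal V$ and with norms tending to zero. Set

$$a_0=Qd+(I-Q)P_Ld.$$

Since $Q\Pi=\Pi$, this map reproduces every element of $\mathcal V$. For large $L$, its gain from $|\cdot|_{[-L,-1]}$ to $|\cdot|_{[-M,M]}$ is below $\mu$. Its time shifts therefore satisfy i) and ii). ∎

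### C. Optimal Tube

We can now state the main result.

**Theorem 4.** Suppose $p$ has at least one root on the unit circle and none outside. Then the following holds:

i) A factor $\kappa$ is achievable if and only if $\kappa\ge1+J$.

ii) A factor $\kappa$ is linearly achievable if and only if $\kappa\ge1+\lambda$.

If instead $p$ has a root outside the unit circle, then:

iii) No finite factor is achievable.

*Proof. Sufficiency in i) and ii).* Since $\kappa\mathbb Y$ increases with $\kappa$, let $\kappa=1+J$ or $\kappa=1+\lambda$, respectively, and let $N\ge1$. Choose $\mu>\kappa-1$ such that $(1+\mu)\mathbb Y\subseteq\kappa\mathbb Y\oplus\frac\epsilon2\mathbb B$.

For an integer $H$ to be fixed below, apply Lemma 3 with $M=H+N+n_p$ to each channel, scaled by $\bar w_i$. This gives estimates $a_t\in\mathcal V^q$. We use $u=Kx$ before time $t_0=L+H$, and afterwards

$$\hat v_t=\frac1H\sum_{i=0}^{H-1}a_{t-i},\qquad u(t)=u_{\hat v_t}(t)+K\big(x(t)-x_{\hat v_t}(t)\big).\tag{6}$$

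This controller is linear if the estimator is.

Averaging preserves the error bound, so $\tilde w(t):=d(t)-\hat v_t(t)\in(1+\mu)\mathbb W$. It also makes the estimate vary slowly. Indeed,

$$\hat v_{t+1}-\hat v_t=\frac{a_{t+1}-a_{t+1-H}}H$$

takes values in $\frac{2\mu}H\mathbb W$ on $[t+1,t+N+n_p]$. As $y_h(t)$ is a fixed linear function of $h(t),\dots,h(t+n_p-1)$, summing these increments gives

$$|y_{\hat v_{t+k}}(t+k)-y_{\hat v_t}(t+k)|\le\beta_1/H,\qquad k=0,\dots,N,\tag{7}$$

with $\beta_1$ independent of $H$ and $R$. The error $\tilde x(t)=x(t)-x_{\hat v_t}(t)$ satisfies

$$\begin{aligned}\tilde x(t+1)&=A_K\tilde x(t)+\tilde w_x(t)+(x_{\hat v_t}-x_{\hat v_{t+1}})(t+1),\\ y(t)-y_{\hat v_t}(t)&=\big(\tilde x(t),\,K\tilde x(t),\,C\tilde x(t)+\tilde w_e(t)\big).\end{aligned}\tag{8}$$

Hence,

$$\operatorname{dist}\big(\tilde x(t),(1+\mu)\mathbb S\big)\le|A_K^{t-t_0}\tilde x(t_0)|+\beta_2/H,$$

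where $\beta_2$ is also independent of $H$ and $R$. For fixed $H$, the vector $\tilde x(t_0)$ is bounded in terms of $R$. Choosing first $H$ and then $T$ large gives (3) with $\hat v=\hat v_t$.

If $d-v'\to0$, then by Lemma 3 ii) both $\tilde w(t)$ and the last term in the first line of (8) tend to zero. Thus, $e(t)\to0$.

*A test plant.* For all lower bounds, we use

$$x(t+1)=u(t)+d_x(t),\qquad e(t)=x(t)+d_e(t),\qquad K=0,\tag{9}$$

with scalar signals. It is well-posed for every $p$. Let $\mathbb W=[-\epsilon,\epsilon]\times[-1,1]$, so that $\mathbb S=[-\epsilon,\epsilon]$. Consider any controller with a $(\kappa,n_p,\epsilon)$-tube. Fix $R\ge2$ and the corresponding time $T$. We set $x(0)=0$ and $v_x=w_x=0$, and write $d,v,w$ for $d_e,v_e,w_e$.

Let $\delta=(\kappa+1)\epsilon\sum_i|p_i|$. We claim that

$$|p(z)x(t)|\le\delta\quad(t\ge T+n_p),\qquad |x(t)+v(t)|\le\kappa-1+\delta\quad(t\ge T).\tag{10}$$

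By (3), any $n_p+1$ consecutive values of $x$ from time $T$ on are within $(\kappa+1)\epsilon$ of one element of $\mathcal V$. This gives the first bound. Also by (3), $|x(t)+v(t)+w(t)|\le\kappa+\delta$. As $x(t)$ does not depend on $w(t)$, we may insert both $w(t)=1$ and $w(t)=-1$. This gives the second bound.

*Necessity in i) and ii).* We turn the controller into an estimator. Fix $\eta>0$ and take $L\ge n_p$ from Lemma 1 with $M=1$. Let $h\in\mathcal V$ agree with $-x$ on $[T,T+n_p-1]$. The first bound in (10) gives $|h+x|_{[T,T+L-1]}\le\beta_3\delta$, where $\beta_3$ depends only on $p$ and $L$.

Define $\Phi(d)=\Pi_{T+L}h\in\mathcal V_0$. Applying (5) to $h-v$ and using the second bound in (10), we obtain

$$\|\Phi(v+w)-v\|\le\mu:=(1+\eta)\big(\kappa-1+(1+\beta_3)\delta\big)\tag{11}$$

for all $v\in\mathcal V_0$ with $\|v\|\le R$ and all $w$ bounded by one. The number $\mu$ does not depend on $R$. It tends to $\kappa-1$ if we let first $\epsilon\to0$ and then $\eta\to0$. It therefore suffices to show $\mu\ge J$ in general, and $\mu\ge\lambda$ for linear controllers.

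Let $D\subseteq\mathcal V_0$ have diameter at most $2$. After a translation, $0\in D$, so $\|v\|\le R$ on $D$. As in [11], let $d(t)$ be the midpoint of $\inf_{v\in D}v(t)$ and $\sup_{v\in D}v(t)$. Then $|d(t)-v(t)|\le1$ for all $v\in D$ and all $t$. By (11), $D$ lies in the ball of radius $\mu$ around $\Phi(d)$. Hence, $\mu\ge J$.

If the controller is linear, then $\Phi$ is linear and uses finitely many samples. Setting $v=0$ in (11) gives $\|\Phi\|\le\mu$. Setting $w=0$ gives $\|\Phi|_{\mathcal V_0}-I\|\le\mu/R$. For $R>\mu$, Lemma 2 applies to $(\Phi|_{\mathcal V_0})^{-1}\Phi$ and yields $\lambda\le\mu/(1-\mu/R)$. Letting $R\to\infty$ gives $\mu\ge\lambda$.

*Proof of iii).* Write $p(z)=(1-z_0z^{-1})\tilde p(z)$, where $|z_0|>1$ and $z_0$ has multiplicity $\nu$ in $p$. The filter $\tilde p(z)$ maps $t^{\nu-1}z_0^t$ to a nonzero multiple of $z_0^t$. Scaling the real or imaginary part of this sequence gives $h\in\mathcal V$ with $|h(t)|\le1$ for $t\le0$ and $\beta_4:=|\tilde p(z)h(0)|>0$.

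Let $T'=T+n_p$ and $v(t)=h(t-T')$. We compare two admissible disturbances for (9). The first is zero. The second is zero up to time $T'$ and equals $v$ afterwards. The resulting states $x^0$ and $x^1$ agree up to time $T'$. By (10), the sequence $\psi=\tilde p(z)(x^1-x^0+v)$ is bounded for $t\ge T'$ and satisfies

$$|\psi(T')|=\beta_4,\qquad|\psi(t)-z_0\psi(t-1)|\le2\delta\quad(t>T').$$

Boundedness requires $\beta_4\le2\delta/(|z_0|-1)$, which fails for small $\epsilon$. ∎

The lower bounds do not use offset-freeness, so this requirement causes no further enlargement. They only use a bound on $e$ and a tight bound on $p(z)x$. For (9) with $d_x=0$, the latter is a rate constraint on the IMMPC input $\Delta u=p(z)u$. Note that Theorem 4 describes the worst case over plants. A particular plant may admit a smaller factor.

### D. Values of the Constants

**Proposition 5.** For $r\ge1$, the following holds:

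i) $1\le J\le\min\{\lambda,\frac{2r}{r+1}\}$ and $\lambda\le\sqrt r$.

ii) $J=1$ if and only if $\lambda=1$, if and only if $z_1,\dots,z_r$ are the solutions of $z^r=1$ or of $z^r=-1$.

iii) For one sinusoid of frequency $\omega$ with $\omega/\pi$ irrational, $J=2/\sqrt3$ and $\lambda=4/\pi$.

iv) For $p(z)=1+z^{-1}+\dots+z^{-r}$, we have $J=\lambda=\frac{2r}{r+1}$.

v) For $r/2$ sinusoids whose frequencies, together with $\pi$, are rationally independent, $\lambda\ge\sqrt{r/3}$.

*Proof.* i) Theorem 4 implies $J\le\lambda$. Bohnenblust [14] showed $J\le2r/(r+1)$ for every $r$-dimensional real normed space. The last bound follows from $\langle\chi^2\rangle=r$ and the Cauchy–Schwarz inequality.

ii) For the stated roots, $|\chi(t)|$ equals $r$ if $r$ divides $t$ and is zero otherwise. Thus, $\lambda=1$, which implies $J=1$.

Conversely, let $J=1$. By a theorem of Davis [15], a real Banach space with Jung constant one is 1-injective. This means that every bounded linear map into it extends from a subspace with the same norm. By (5), the map that recovers $h\in\mathcal V_0$ from $L$ consecutive samples has norm at most $1+\eta$. Extending it to $\mathbb R^L$ and applying Lemma 2 gives $\lambda\le1+\eta$ for every $\eta>0$, so $\lambda=1$.

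The nonnegative sequence $|\chi|(r-|\chi|)$ then has mean zero, so $|\chi(t)|\in\{0,r\}$ for all $t$. Let $k\ge1$ be minimal with $\chi(k)\ne0$. Invertibility of the Vandermonde matrix gives $k\le r$. Since $|\chi(k)|=r$, all $z_j^k$ equal $\chi(k)/r=\pm1$. As the $z_j$ are distinct, this gives $r\le k$, and the claim follows.

iii) The norm of a sinusoid is its amplitude, so $\mathcal V_0$ is a Euclidean plane. Jung's theorem [16] gives $J=2/\sqrt3$. Equidistribution gives $\lambda=\langle|2\cos\omega t|\rangle=4/\pi$.

iv) The space $\mathcal V_0$ consists of the $(r+1)$-periodic sequences with zero mean. We have $\chi(t)=r$ at multiples of $r+1$ and $\chi(t)=-1$ elsewhere, so $\lambda=2r/(r+1)$. The $r+1$ shifts of $2\chi/(r+1)$ have mutual distance $2$. Any center is nonpositive at some time. Its distance from the shift that peaks at that time is at least $2r/(r+1)$.

v) By equidistribution, $\chi$ is distributed like a sum of $r/2$ independent terms $2\cos\theta_j$ with uniform phases. Hence, $\langle\chi^4\rangle=3r^2-3r$. Hölder's inequality gives $r=\langle\chi^2\rangle\le\lambda^{2/3}(3r^2)^{1/3}$. ∎

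By i) and iv), three is the smallest factor that is achievable for all generators without roots outside the unit circle. By v), no such universal factor exists for linear controllers, including linear disturbance observers with time-varying gains. By ii), polynomial disturbances of any degree need only the factor two.

## IV. MPC

In this section, we add the constraints $x(t)\in\mathbb X$ and $u(t)\in\mathbb U$, with $\mathbb X$ and $\mathbb U$ compact and convex. We assume that all roots of $p$ are simple and lie on the unit circle, so $\mathcal V=\mathcal V_0$. As in [7], an initialization phase provides $d(-n_p),\dots,d(-1)$.

The scheme combines known ingredients: the input parameterization of [2], artificial references [17], a governor-type cost [18], and set-membership updates [19]. The new point is the tightening it needs.

### A. Admissible References

We equip $\mathcal V^q$ with the norm $\|c\|=\max_i\|c_i\|/\bar w_i$. The sets

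$$\mathcal D_t=\{c\in\mathcal V^q\mid d(s)-c(s)\in\mathbb W\text{ for }-n_p\le s<t\}$$

are compact, convex, and decreasing, and they contain $v$. Let $\mathbb T=\{(\tilde x,K\tilde x)\mid\tilde x\in\mathbb S\}$. We define $\mathbb T_k$ in the same way from $\mathbb S_k=\bigoplus_{i=0}^{k-1}A_K^i\mathbb W_x$, with $\mathbb S_0=\{0\}$.

For a feedforward signal $f\in\mathcal V^m$, the input $u=Kx+f$ and the disturbance $d=c\in\mathcal V^q$ produce the steady state

$$x[f,c](t)=\sum_{k\ge0}A_K^k(Bf+c_x)(t-1-k).$$

We write $\zeta[f,c]=(x[f,c],Kx[f,c]+f)$ and $e[f,c]=Cx[f,c]+c_e$. These signals are linear in $(f,c)$, and (2) gives

$$\zeta[0,c](t)\in\|c\|\,\mathbb T\quad\text{for all }t.\tag{12}$$

The feedforward $f_c=u_c-Kx_c$ yields $\zeta[f_c,c]=(x_c,u_c)$ and $e[f_c,c]=0$. By well-posedness, $\|f\|_e^2=\langle|e[f,0]|_2^2\rangle$ defines a Euclidean norm on $\mathcal V^m$. Thus, $\|f-f_c\|_e^2$ is the mean square steady-state error under the disturbance $c$.

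For an arbitrarily small design parameter $\sigma>0$, the admissible references are

$$\mathcal A_t=\{f\in\mathcal V^m\mid\zeta[f,c](s)\oplus\mathbb T\oplus\sigma\mathbb B\subseteq\mathbb X\times\mathbb U\text{ for all }s\in\mathbb Z,\ c\in\mathcal D_t\}.$$

These sets are closed, convex, increasing, and uniformly bounded. We say that $c\in\mathcal V^q$ *has margin $\kappa$* if

$$(x_c(s),u_c(s))\oplus\kappa\mathbb T\oplus2\sigma\mathbb B\subseteq\mathbb X\times\mathbb U\quad\text{for all }s.$$

### B. Robust MPC

Fix $\mu>J$. Since $\Pi=I$, Lemma 1 and the nonlinear rule in Lemma 3 remain valid with $M=\infty$. We apply this rule to each channel, set $a_t=0$ for $t<L$, and use the running mean $\hat v_t=\frac1{t+1}\sum_{s=0}^ta_s$. For $L\le s\le t$, the estimate $a_s$ is within distance $\mu$ of every $c\in\mathcal D_t$. Hence,

$$\max_{c\in\mathcal D_t}\|\hat v_t-c\|\le\mu+o(1),\qquad\hat v_{t+1}-\hat v_t\to0.\tag{13}$$

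Moreover, $\hat v_t\to v'$ if $d-v'\to0$. For a horizon $N\ge1$, the MPC solves

$$\begin{aligned}V_t=\min_{g,\ f\in\mathcal A_t}\ &\sum_{k=0}^{N-1}|g_k|_2^2+\|f-f_{\hat v_t}\|_e^2\\ \text{s.t. }\ &x_0^c=x(t),\qquad x_{k+1}^c=Ax_k^c+Bu_k^c+c_x(t+k),\\ &u_k^c=Kx_k^c+f(t+k)+g_k,\qquad g_k=0\text{ for }k\ge N,\\ &(x_k^c,u_k^c)\oplus\mathbb T_k\subseteq\mathbb X\times\mathbb U\qquad\text{for all }k\ge0,\ c\in\mathcal D_t.\end{aligned}\tag{14}$$

With the optimizer $(g^t,f^t)$, we apply $u(t)=Kx(t)+f^t(t)+g_0^t$. Problem (14) is convex and has $m(N+n_p)$ variables, but infinitely many constraints. We do not address its efficient implementation.

**Theorem 6.** Under the assumptions of this section, suppose $d$ is admissible and (14) is feasible at $t=0$. Then the following holds:

i) Problem (14) is feasible, $x(t)\in\mathbb X$, and $u(t)\in\mathbb U$ for all $t\ge0$.

ii) Let $\bar f^t$ minimize $\|f-f_{\hat v_t}\|_e$ over $\mathcal A_t$. Then $g^t\to0$ and $f^t-\bar f^t\to0$.

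iii) If $\hat v_t$ has margin $1+\mu$ for all large $t$, then $\operatorname{dist}(y(t)-y_{\hat v_t}(t),(1+\mu)\mathbb Y)\to0$.

iv) If $d(t)-v'(t)\to0$ and $v'\in\mathcal V^q$ has margin $2$, then $e(t)\to0$.

Moreover, the constant in iv) is optimal:

v) For every such $p$ and every $\kappa\in[0,2)$, there are a plant, constraints, $\sigma>0$, and a disturbance $d=v'$ with margin $\kappa$ for which (14) is initially feasible, but the following holds. Any controller that achieves $e(t)\to0$ for $d=v'$ violates the constraints for another admissible disturbance with the same initialization data.

*Proof.* i) The constraints in (14) state that the input policy is safe for every $c\in\mathcal D_t$ and all future noise in $\mathbb W$. If $c\in\mathcal D_{t+1}$, then $c\in\mathcal D_t$ and $d(t)-c(t)\in\mathbb W$, so the realized step was among these cases. Therefore, $(g_1^t,\dots,g_{N-1}^t,0)$ and $f^t\in\mathcal A_t\subseteq\mathcal A_{t+1}$ are feasible at time $t+1$. The constraint for $k=0$ gives the remaining claim.

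ii) The optimizer is the Euclidean projection of $(0,f_{\hat v_t})$ onto the closed convex feasible set. We apply the projection inequality at time $t+1$ to the candidate from i). All variables are bounded, so (13) gives

$$V_{t+1}+\|f^{t+1}-f^t\|_e^2\le V_t-|g_0^t|_2^2+o(1).$$

Let $m_t=\|\bar f^t-f_{\hat v_t}\|_e^2$ and $E_t=V_t-m_t$. The increasing bounded sets $\mathcal A_t$ converge in the Hausdorff metric. Together with (13), this gives $m_{t+1}-m_t\to0$, and thus

$$E_{t+1}\le E_t-|g_0^t|_2^2-\|f^{t+1}-f^t\|_e^2+o(1).\tag{15}$$

The projection inequality for $\mathcal A_t$ gives $E_t\ge|g^t|_2^2+\|f^t-\bar f^t\|_e^2$. It therefore suffices to show that the bounded sequence $E_t$ tends to zero.

Choose $t_j\to\infty$ with $E_{t_j}\to\limsup_tE_t$. For fixed $i\ge1$, we sum (15) from $t_j-i$ to $t_j-1$. Since $\limsup_j(E_{t_j-i}-E_{t_j})\le0$, we obtain

$$g_0^{t_j-i}\to0,\qquad f^{t_j-i}-f^{t_j}\to0.$$

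For $c\in\mathcal D_t$, the closed loop satisfies

$$\begin{aligned}x(t)-x[f^t,c](t)={}&A_K^t\big(x(0)-x[f^t,c](0)\big)+\sum_{i=1}^tA_K^{i-1}(d_x-c_x)(t-i)\\&+\sum_{i=1}^tA_K^{i-1}B\big(g_0^{t-i}+(f^{t-i}-f^t)(t-i)\big).\end{aligned}$$

The first sum lies in $\mathbb S$. Along $t=t_j$, the other two terms tend to zero uniformly in $c$, by Schur stability and dominated convergence.

At $t=t_j$, consider the candidate $g=0$ and $f=(1-\alpha)f^t+\alpha\bar f^t\in\mathcal A_t$ with $\alpha\in(0,1)$. The vector $x(t)-x[f,c](t)$ is within $O(\alpha)+o(1)$ of $\mathbb S$. Since $A_K^k\mathbb S\oplus\mathbb S_k=\mathbb S$ and the powers of $A_K$ are bounded, a small fixed $\alpha$ gives

$$(x_k^c,u_k^c)\oplus\mathbb T_k\subseteq\zeta[f,c](t+k)\oplus\mathbb T\oplus\sigma\mathbb B$$

for all $k\ge0$, all $c\in\mathcal D_t$, and all large $j$. The candidate is therefore feasible, and convexity yields $V_t\le(1-\alpha)V_t+\alpha m_t$. Hence, $E_{t_j}=0$ for large $j$, which proves $E_t\to0$.

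iii) We have $\zeta[f_{\hat v_t},c]=(x_{\hat v_t},u_{\hat v_t})+\zeta[0,c-\hat v_t]$. By (12), (13), and the margin, $f_{\hat v_t}\in\mathcal A_t$ for large $t$. By ii),

$$u(t)-Kx(t)-f_{\hat v_t}(t)\to0.\tag{16}$$

Thus, (8) holds up to vanishing terms. By (13), the last term in its first line tends to zero, and $\tilde w(t)$ approaches $(1+\mu)\mathbb W$. The claim follows from Schur stability.

iv) For $c\in\mathcal D_t$, write $c-v'=(c-d)+(d-v')$. Lemma 1 gives $\|c-v'\|\le(1+\eta)(1+o(1))$ for every $\eta>0$, uniformly in $c$. Hence,

$$\max_{c\in\mathcal D_t}\|c-v'\|\le1+o(1).$$

By (12) and $\hat v_t\to v'$, the point $\zeta[f_{\hat v_t},c](s)$ is within $o(1)$ of $(x_{v'}(s),u_{v'}(s))\oplus\mathbb T$, uniformly in $s$ and $c\in\mathcal D_t$. The margin then gives $f_{\hat v_t}\in\mathcal A_t$ for large $t$, so (16) holds. Thus, $u-Kx-f_{v'}\to0$. Together with $d-v'\to0$, this implies $x-x_{v'}\to0$ and $e\to0$.

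v) Take the plant (9) with $x(0)=0$, $\mathbb W=[-1,1]^2$, and $\mathbb X=\mathbb U=[-\rho,\rho]$, where $\rho>2$. Then $\mathbb T=[-1,1]\times\{0\}$. Choose $\sigma$ with $\kappa':=\kappa+2\sigma<2$, and choose $b\in\mathcal V$ with $\|b\|=1$. The disturbance $v'=(0,-(\rho-\kappa')b)$ has margin $\kappa$. The signals $c_x$ with $c\in\mathcal D_0$ are bounded independently of $\rho$. Hence, $g=0$ and $f=0$ are feasible at $t=0$ if $\rho$ is large.

Suppose a controller achieves $e\to0$ for $d=v'$. Then $x(t)-(\rho-\kappa')b(t)\to0$. The same data arise from $v_x(s)=b(s+1)$ and $w_x(s)=-b(s+1)$. Choose a large time $t$ with $|b(t+1)|$ close to one, and reverse the sign of $w_x(t)$. This leaves $u(t)$ unchanged and adds $2b(t+1)$ to $x(t+1)$. Thus, $|x(t+1)|$ can be made arbitrarily close to $\rho-\kappa'+2>\rho$. ∎

Theorems 4 and 6 give different constants because they concern different data. For arbitrary noise, the consistent signals can form any set of diameter two, whose radius can reach $J$. Once the disturbance settles, they are asymptotically contained in the unit ball around $v'$. One copy of $\mathbb T$ then covers this ambiguity, and the other covers future noise.

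## V. Example

Consider one sinusoid with $\omega=0.05$, which has about 126 samples per period. The generator signal

$$h(t)=\frac{\sin(\omega(t-1/2))}{\sin(\omega/2)}$$

has $h(0)=-1$, $h(1)=1$, and $\|h\|=1/\sin(\omega/2)>40$. The set $\mathbb V_1$ in [7] must contain all values of all generator signals whose $n_p$ initial values lie in $\mathbb W$. Hence, $\mathbb V_1\oplus\mathbb W\supseteq41\,\mathbb W$. The table compares the factors by which $\mathbb W$ is enlarged.

| Design | Factor |
|---|---|
| Disturbance set used for the RPI-set in [7] | at least $41$ |
| Best linear controller, Theorem 4 ii) | $1+4/\pi\approx2.273$ |
| Best controller, Theorem 4 i) | $1+2/\sqrt3\approx2.155$ |
| Margin for offset-free operation, Theorem 6 iv) | $2$ |

Half a period of data suffices for the estimator. If $L\omega\ge\pi$, the sampled phases have gaps of at most $\omega$ modulo $\pi$. Then (5) holds with $1+\eta=1/\cos(\omega/2)$, so $L=63$ permits $\mu=1.16$.

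The large set in [7] correctly describes the uncertainty after $n_p$ samples, and (14) faces the same uncertainty at $t=0$. The difference is that (14) does not keep the resulting tightening.

## VI. Conclusion

In this work, we determined how much a tube must grow when the state of the signal generator is unknown. For box-bounded noise and generators with roots on but not outside the unit circle, the worst-case factor is $1+J<3$ for arbitrary controllers and $1+\lambda$ for linear ones. For constants and sinusoids under hard constraints, a margin of two tubes plus an arbitrarily small slack suffices for offset-free operation, and the factor two cannot be improved for all plants. We did not optimize the settling time or the memory of the controllers, and the exact factors for other noise sets remain open.
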